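# Quasipolyhedral Liftings and a Polynomial Pivot Bound for Linear Semiinfinite Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ be the solution set of a linear semiinfinite system in $\mathbb R^n$, and assume that $F$ is bounded and has interior points. A random p-system with one more variable is constructed, independently of any objective function, whose solution set projects onto the interior of $F$. For each fixed linear objective, the primal simplex method with the parametric rule, applied to this p-system, reaches relative accuracy $\varepsilon$ in $O(n^{5/2}\sqrt{\log 2n}\,\log(2/\varepsilon))$ expected pivots. The constant is absolute. For the ball, order $\log(1/\varepsilon)$ pivots are necessary on every nondegenerate lifting when the lifting and the starting point are chosen independently of the objective. These bounds count pivots, not the cost of generating the constraints.

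## 1. INTRODUCTION

A linear semiinfinite system (LSIS) in $\mathbb R^n$ is a family $\sigma=\{a_t\cdot x\ge b_t,\ t\in T\}$ with an arbitrary index set $T$. Linear semiinfinite programming asks for the minimum of a linear function $c\cdot x$ on the solution set $F(\sigma)$. It includes Chebyshev approximation and semidefinite programming, and every closed convex set occurs as a feasible set.

The primal simplex method does not carry over directly to these problems. An extreme point need not be determined by its active constraints, and $F(\sigma)$ may have no edges. E. J. Anderson and A. S. Lewis [3] gave a simplex-like algorithm for a class of smooth systems. E. Marchi, R. Puente, and V. N. Vera de Serio [16] introduced the p-systems and proved that they have the Weyl property, so that their extreme points are basic solutions. E. J. Anderson, M. A. Goberna, and M. A. López studied locally polyhedral systems [1] and developed a simplex method on quasipolyhedral sets [2]. This approach meets an obstacle: a bounded solution set of a p-system is a polytope [16, Theorem 3.5]. Even the disk is excluded. The recent convergence theorem of R. L. Smith and C. T. Ryan [20] in locally convex spaces also requires inactive constraints to stay away from the extreme points.

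We show that one additional variable removes this obstacle, and that the resulting simplex method needs few pivots. Let $F(\sigma)$ be bounded, with nonempty interior. We construct a random nondegenerate p-system in the variables $(x,z)\in\mathbb R^{n+1}$ whose solution set projects onto $\operatorname{int}F(\sigma)$. Its inequalities come from nonnegative combinations of those of $\sigma$, by adding $z$ and shifting the right-hand side. The construction does not depend on $c$. Starting where $z$ is smallest, we apply the parametric rule of S. Gass and T. Saaty [9]. Every iterate is feasible for $\sigma$, and every pivot decreases $c\cdot x$. For each fixed $c\neq0$, the error falls to $\varepsilon$ times the range of $c\cdot x$ on $F(\sigma)$ after

$$O\big(n^{5/2}\sqrt{\log 2n}\,\log(2/\varepsilon)\big)$$

pivots in expectation. No regularity of the coefficients is assumed, and no condition number appears. We know of no earlier polynomial pivot bound in this generality.

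For finite systems, the parametric rule was analyzed on random data by K. H. Borgwardt [5] and on perturbed data by D. A. Spielman and S.-H. Teng [21]. J. A. Kelner and D. A. Spielman [13] obtained a polynomial algorithm by combining it with exponential perturbations of the right-hand side and repeated rescaling. E. Bach, A. E. Black, S. Huiberts, and S. Kafer [4] proved bounds in terms of scaling and tolerances. From this literature we take the idea of comparing the number of edges of a path with its total progress. V. Kaibel and K. Kukharenko [12] used one additional variable to lift suitably nondegenerate polytopes to polytopes whose diameter is linear in the number of facets.

Our construction applies the Gumbel process of [15] to the integral representation of the universal barrier [10, 17]. The lower boundary of the lifted set is then a piecewise linear function which, at each point, differs from a barrier by a standard Gumbel variable. In dual terms, the method crosses an increasingly fine triangulation, as in the homotopy methods of B. C. Eaves and R. Saigal [7]. The main difficulty is that $c$ is arbitrary and is not perturbed. It is overcome in Theorem 4.4, which shows that small multipliers are unlikely.

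Section 2 fixes the notation and collects some estimates for barriers. Section 3 constructs the p-system and describes the pivot rule. Section 4 studies the distribution of an optimal basis. Section 5 proves the pivot bound, and then treats the starting point, the execution of a pivot, and the lower bound.

## 2. PRELIMINARIES AND NOTATION

We write cl, int, bd, and conv for closure, interior, boundary, and convex hull, and $r_+=\max\{r,0\}$. The dual of a cone $C$ is $C^*=\{s:u\cdot s\ge0\text{ for all }u\in C\}$. Logarithms are natural, and all constants implied by $O(\cdot)$ are absolute.

The *reduced system* of an LSIS is the set of the normalized coefficient vectors $(a_t;b_t)/\|(a_t;b_t)\|$ of its nontrivial inequalities. A consistent system is a *p-system* if each cluster point $(a;b)$ of this set satisfies $a\cdot x>b$ at every solution $x$. By [16, Theorem 3.6], a solution of a p-system is an extreme point exactly when the gradients of the active constraints span the whole space. This is the *Weyl property*.

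Three facts about log-concave functions will be used:

1. Their marginals are log-concave [18].
2. A log-concave probability density $p$ on $\mathbb R^n$ with mean $m$ satisfies $\sup p\le e^np(m)$ [8].
3. A centered real log-concave random variable $Y$ satisfies $|EY^3|\le2(EY^2)^{3/2}$ [6, Lemma 2].

We also use the *Mecke formula* [14, Theorem 4.4]. If $\Pi$ is a Poisson process with intensity $\mu$ and $\varphi\ge0$ is measurable, then

$$E\sum\varphi(\omega_1,\dots,\omega_j,\Pi)=\int E\,\varphi(\omega_1,\dots,\omega_j,\Pi\cup\{\omega_1,\dots,\omega_j\})\,d\mu^j,$$

where the sum runs over ordered tuples of distinct points of $\Pi$.

From now on, $F\subset\mathbb R^n$ is a compact convex set with nonempty interior, and $n\ge1$.

**DEFINITION 2.1.** A *conic representation of order $\nu$* of $F$ consists of a closed convex pointed cone $C\subset\mathbb R^\nu$ with nonempty interior and an affine map $s(x)=Ax-\beta$ such that

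$$F=\{x:u\cdot s(x)\ge0,\ u\in C\}$$

and $s(x)\in\operatorname{int}C^*$ for some $x$.

In this case $s(x)\in\operatorname{int}C^*$ exactly when $x\in\operatorname{int}F$ [19, Theorem 6.7]. Since $F$ is bounded, $Ah\in C^*$ implies $h=0$. Hence $A$ is injective, $A^{\mathsf T}C=\mathbb R^n$, and $A^{\mathsf T}(\operatorname{int}C)=\mathbb R^n$.

**EXAMPLE 2.2.** Every such set $F=F(\sigma)$ has a representation of order $n+1$. Let $K(\sigma)$ be the convex cone generated by the vectors $(a_t;b_t)$ and $(0;-1)$. Take $C=\operatorname{cl}K(\sigma)$ and $s(x)=(x;-1)$. The cone $C$ consists of the inequalities valid on $F$, and it has interior points because $F$ is bounded [16, Section 2]. If $x\in\operatorname{int}F$, then $u\cdot s(x)>0$ for every nonzero $u\in C$. Thus $C$ is pointed and $s(x)\in\operatorname{int}C^*$.

**EXAMPLE 2.3.** If $F$ is given by $m$ linear inequalities with a strict solution, we may take $C=\mathbb R^m_+$ and $\nu=m$. If $F$ is given by a strictly feasible $m\times m$ linear matrix inequality $s(x)\succeq0$, we may take the positive semidefinite cone, with $\nu=m(m+1)/2$.

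Fix a conic representation. For $x\in\operatorname{int}F$ put

$$L(x)=\log\int_Ce^{-u\cdot s(x)}\,du.$$

The following properties of this smooth function are known [6, 10, 17]. We include their short proofs.

**LEMMA 2.4.**

(i) *There is $\kappa>0$ such that $e^{L(x)}\ge\kappa/\operatorname{dist}(x,\operatorname{bd}F)$ on $\operatorname{int}F$.*

(ii) *$L((x+x')/2)\le L(x)+\nu\log2$ for $x\in\operatorname{int}F$ and $x'\in F$.*

(iii) *$\|h\|_x=(h\cdot\nabla^2L(x)h)^{1/2}$ is a norm, and $|\nabla^3L(x)[h,h,h']|\le2\|h\|_x^2\|h'\|_x$.*

*Proof.* Let $x'$ be a boundary point nearest to $x$. There is a unit vector $u_0\in C$ with $u_0\cdot s(x')=0$, so $\alpha=u_0\cdot s(x)\le\|A\|\,\|x-x'\|$. Fix a ball $B\subset C$ of diameter less than 1. Its translates $B+ju_0$, $j=0,1,\dots$, are disjoint subsets of $C$. Integrating over them and using $\sum_je^{-j\alpha}\ge1/\alpha$ gives (i).

Part (ii) follows from $u\cdot s((x+x')/2)\ge u\cdot s(x)/2$ on $C$, by rescaling $u$.

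The second and third derivatives of $L$ along $h$ are the variance and the third central moment of $-u\cdot Ah$ under the log-concave density $e^{-u\cdot s(x)-L(x)}$ on $C$. This gives (iii) for $h'=h$. The general case follows because a symmetric trilinear form on a Euclidean space attains its norm on the diagonal [17, Appendix 1]. ■

Let $\|\cdot\|_x^*$ denote the dual norm of $\|\cdot\|_x$.

**LEMMA 2.5.** *Let $x,x'\in\operatorname{int}F$, and put*

$$B=L(x)-L(x')-\nabla L(x')\cdot(x-x'),\qquad \Gamma=2e^{2B}.$$

(i) *The dual norms at $x$ and $x'$ differ by a factor of at most $\Gamma$.*

(ii) *$\|x-x'\|_{x'}\le\Gamma-1$, and $\nabla L(x)-\nabla L(x')$ has dual norm at most $\Gamma-1$ at both $x$ and $x'$.*

(iii) *If $\|\nabla L(x)-\nabla L(x')\|_{x'}^*\le\frac12$, then $\|x-x'\|_{x'}\le1$.*

*Proof.* Assume $x\ne x'$. For $0\le\theta\le1$ put

$$x_\theta=x'+\theta(x-x'),\qquad q(\theta)=\frac1{\|x-x'\|_{x_\theta}},\qquad \ell(\theta)=\int_0^\theta\frac1q.$$

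Then $|q'|\le1$ by Lemma 2.4(iii), and $B=\int_0^1(1-\theta)q^{-2}\,d\theta$. Let $\theta_0$ be the least $\theta$ with $1-\theta\le q(\theta)/2$. Before $\theta_0$ we have $1/q\le2(1-\theta)q^{-2}$. After it we have $q(\theta)\ge q(\theta_0)-(\theta-\theta_0)$, on an interval of length at most $q(\theta_0)/2$. Therefore $\ell(1)\le2B+\log2=\log\Gamma$.

By Lemma 2.4(iii), the derivative of $\log\|h\|_{x_\theta}$ is at most $\ell'(\theta)$ in absolute value. This proves (i). At $x_\theta$, the norm of $dx_\theta/d\theta$ and the dual norm of $d\nabla L(x_\theta)/d\theta$ both equal $\ell'(\theta)$. Integrating from either end bounds the quantities in (ii) by $e^{\ell(1)}-1$.

For (iii), put $d=\|x-x'\|_{x'}$. Since $q(\theta)\le1/d+\theta$,

$$\frac d2\ge(\nabla L(x)-\nabla L(x'))\cdot(x-x')=\int_0^1q^{-2}\,d\theta\ge\frac{d^2}{1+d}.$$

Hence $d\le1$. ■

## 3. RANDOM p-SYSTEMS AND THE PARAMETRIC RULE

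This section associates a p-system in $\mathbb R^{n+1}$ with the given representation of $F$.

**CONSTRUCTION 3.1.** Fix an integer $k\ge24+\log n$. Take a Poisson process on $C^k\times\mathbb R$ with intensity $e^{-g}\,du_1\cdots du_k\,dg$. Let $\hat\sigma$ be the system which contains, for each point of the process, the inequality

$$(u_1+\dots+u_k)\cdot s(x)+z\ge g.$$

Let $Q\subset\mathbb R^{n+1}$ be its solution set.

With $u=u_1+\dots+u_k$, this inequality reads $a\cdot x+z\ge b$, where $a=A^{\mathsf T}u$ and $b=g+\beta\cdot u$. We call $a$ its *slope*. The pairs $(a;b)$ form a Poisson process with intensity $\psi(a)e^{-b}\,da\,db$. Here $\psi$ is the density of the image of $e^{\beta\cdot u}\,du_1\cdots du_k$ under the map $(u_1,\dots,u_k)\mapsto a$.

Every fiber of this map meets $\operatorname{int}C^k$, and $e^{-u\cdot s(x)}$ decays exponentially on $C^k$ when $x\in\operatorname{int}F$. Thus $\psi$ is positive, finite, and log-concave. For $x\in\operatorname{int}F$, the function

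$$p_x(a)=\psi(a)\,e^{-a\cdot x-kL(x)}\tag{1}$$

is a log-concave probability density with mean $-k\nabla L(x)$.

The number of inequalities violated at $(x,z)\in\operatorname{int}F\times\mathbb R$ is a Poisson variable with mean

$$M(x,z)=\int\psi(a)e^{-a\cdot x-z}\,da=e^{kL(x)-z}.$$

The set $Q$ is the epigraph of the convex function $f(x)=\sup(b-a\cdot x)$, where the supremum runs over $\hat\sigma$. Consequently

$$P\{f(x)\le z\}=e^{-M(x,z)}.\tag{2}$$

**CLAIM 3.2.** *Almost surely, every point of $\operatorname{int}F\times\mathbb R$ has a neighborhood on which all but finitely many inequalities of $\hat\sigma$ hold strictly.*

*Proof.* Almost surely, at each rational point of this set only finitely many inequalities are violated or active. Every point of the set is interior to a simplex whose vertices are such rational points. ■

In particular, $f$ is finite on $\operatorname{int}F$.

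**CLAIM 3.3.** *Almost surely, $f=\infty$ everywhere outside $\operatorname{int}F$.*

*Proof.* By convexity it suffices to consider $\operatorname{bd}F$. Fix a closed ball $B\subset\operatorname{int}F$ of radius $r$. Suppose that $f(x')<\infty$ for some $x'\in\operatorname{bd}F$. Then $f\le j$ on $\operatorname{conv}(B\cup\{x'\})$ for some integer $j$.

For each $0<\delta<1$, the ball $(1-\delta)x'+\delta B$ contains a point of the lattice $(\delta r/\sqrt n)\mathbb Z^n$. This point lies in $\operatorname{int}F$, within distance $\delta\operatorname{diam}F$ of the boundary. By (2) and Lemma 2.4(i), the probability that $f\le j$ at some lattice point with these two properties is at most

$$\kappa_1\delta^{-n}\exp(-\kappa_2e^{-j}\delta^{-k}),$$

where $\kappa_1,\kappa_2>0$ do not depend on $\delta$. Let $\delta\to0$, and then take the union over $j$. ■

**THEOREM 3.4.** *Almost surely, $\hat\sigma$ is a p-system and $Q$ projects onto $\operatorname{int}F$. At most $n+1$ inequalities are active at any point, and their slopes are affinely independent. The extreme points of $Q$ are its points with exactly $n+1$ active inequalities.*

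*Proof.* The two claims identify the projection. Let $(a,\alpha;b)$ be a cluster point of the reduced system, and let $(x,z)\in Q$. By the claims, the limit inequality $a\cdot x+\alpha z\ge b$ holds on a neighborhood of $(x,z)$. If it were active at $(x,z)$, all its coefficients would vanish, although they form a unit vector. Hence $\hat\sigma$ is a p-system.

The intensity is absolutely continuous. Therefore, almost surely, any $n+1$ slopes are affinely independent, and so are any $n+2$ pairs $(a;b)$. The remaining assertions follow from this and the Weyl property. ■

Near each of its points, $Q$ is described by the active inequalities. A compact subset of $Q$ contains finitely many extreme points. For $y\in\mathbb R^n$, consider the problem

$$H(y)=\min\{y\cdot x+z:(x,z)\in Q\}.\tag{3}$$

Its sublevel sets are compact. An extreme point with active slopes $a_0,\dots,a_n$ is optimal exactly when

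$$y=\sum_i\lambda_ia_i,\qquad\sum_i\lambda_i=1,\qquad\lambda_i\ge0.$$

We call the $\lambda_i$ the *multipliers*. Almost surely, a fixed $y$ lies in no affine hull of $n$ slopes. All multipliers are then positive, and the optimal point is unique.

**DEFINITION 3.5.** Fix $c\ne0$. The *parametric rule* follows the optimal extreme point $(X(\tau),Z(\tau))$ of (3) for $y=\tau c$, as $\tau$ increases from 0. When a multiplier reaches zero, its inequality leaves the basis. The ordinary ratio test determines the entering inequality.

This rule is almost surely well defined. Indeed, the line $\mathbb Rc$ almost surely misses the affine hull of any $n-1$ slopes, and meets the affine hull of any $n$ slopes at most once. So exactly one multiplier vanishes at a breakpoint. The optimal face there is a bounded edge, whose other end is the unique optimal point just after the breakpoint. Comparing the two ends shows that $c\cdot x$ strictly decreases along the edge. For bounded $\tau$ the optimal points stay in a compact set, so the breakpoints do not accumulate.

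An edge is traversed at the parameter $\tau$ exactly when $\tau c$ belongs to the convex hull of its $n$ active slopes.

## 4. THE OPTIMAL BASIS AND ITS MULTIPLIERS

Let $\Delta$ be the determinant with rows $(a_0,1),\dots,(a_n,1)$. Let $\Delta_c$ be the same determinant with its first row replaced by $(c,0)$. We begin with two formulas of a kind familiar in the theory of Poisson tessellations; compare [11]. All integrals in $x$ are over $\operatorname{int}F$.

**LEMMA 4.1.** *Let $\varphi\ge0$ be measurable.*

(i) *Summing over the extreme points of $Q$ and all orderings of their active slopes,*

$$E\sum\varphi(x,M(x,z),a_0,\dots,a_n)=\int\varphi\,|\Delta|\prod_{i=0}^np_x(a_i)\,M^ne^{-M}\,dM\,dx\,da_0\cdots da_n.$$

(ii) *If $\varphi$ is symmetric in $a_1,\dots,a_n$, then, summing over the edges of $Q$,*

$$E\sum\int_{\rm edge}\varphi(x,a_1,\dots,a_n)\,|d(c\cdot x)|=\frac1n\int\varphi\,|\Delta_c|\prod_{i=1}^np_x(a_i)\,dx\,da_1\cdots da_n.$$

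*Proof.* Apply the Mecke formula to $n+1$ inequalities. By (2), the point $(x,z)$ at which they are active satisfies the other inequalities with probability $e^{-M}$. The substitution $b_i=a_i\cdot x+z$ has Jacobian $|\Delta|$, and it gives $\psi(a_i)e^{-b_i}=Mp_x(a_i)$. Finally $|dz|=dM/M$. This proves (i).

For (ii), take $n$ inequalities and parametrize the line on which they are active by $c\cdot x$. The map $(x,z)\mapsto(c\cdot x,b_1,\dots,b_n)$ has Jacobian $|\Delta_c|$. The integral in $M$ is now $(n-1)!$, and each edge is counted $n!$ times. ■

Fix $y$, and list the active slopes at the optimal point $(x,z)$ of (3) in random order. By (i), the vector $(x,a_0,\dots,a_n)$ has the probability density

$$\frac{|\Delta|}{n+1}\prod_{i=0}^np_x(a_i)\qquad\text{on the set where }y\in\operatorname{conv}\{a_0,\dots,a_n\}.\tag{4}$$

Moreover, $M_y=M(x,z)$ is independent of this vector and has density $M^ne^{-M}/n!$.

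By Lemma 2.4, the function $y\cdot x+kL(x)$ has a unique minimizer $\xi(y)\in\operatorname{int}F$. The density $p_{\xi(y)}$ has mean $y=-k\nabla L(\xi(y))$. Let $\Phi(y)$ be the minimum value, and put

$$D(x,y)=y\cdot x+kL(x)-\Phi(y)\ge0,\qquad G_y=f(\xi(y))-kL(\xi(y)).$$

By (2), $e^{-G_y}$ is exponential with mean 1. Hence $Ee^{G_y/2}=\sqrt\pi$ and $E(G_y)_+^2\le2$. Comparing the optimal point with the feasible point $(\xi(y),f(\xi(y)))$ gives

$$D(x,y)-\log M_y=H(y)-\Phi(y)\le G_y.\tag{5}$$

For the fixed objective $c\ne0$, write

$$v=\min_Fc\cdot x,\qquad w=\max_Fc\cdot x-v,\qquad\eta(\tau)=c\cdot X(\tau)-v.$$

**LEMMA 4.2.** *For every $\tau>0$, $\ (E\,\eta(\tau)^2)^{1/2}\le2k\nu/\tau$.*

*Proof.* The optimal point for $\tau c$ is feasible in the problem for $\tau c/2$. Thus

$$H(\tau c/2)\le H(\tau c)-\tfrac\tau2\,(v+\eta(\tau)).$$

Apply Lemma 2.4(ii) to $\xi(\tau c/2)$ and a minimizer of $c\cdot x$ on $F$. This gives

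$$\Phi(\tau c)\le\Phi(\tau c/2)+\tfrac\tau2v+k\nu\log2.$$

Together with (5) and $\log M\le M$, these inequalities imply

$$0\le\tfrac\tau2\,\eta(\tau)\le k\nu\log2+(G_{\tau c})_++M_{\tau c/2}.$$

The $L^2$ norm of the right side is at most $k\nu\log2+\sqrt2+n+2$. This is at most $k\nu$, because $k\ge24$ and $\nu\ge n$. ■

For the rest of this section $y$ is fixed, and expectations refer to (4). Put

$$x^*=\xi(y),\qquad\bar a=\frac1{n+1}\sum_ia_i,\qquad|a|_y=\frac1k\|a\|^*_{x^*}.$$

**LEMMA 4.3.** *There is a function $U\ge1$ of $(x,a_0,\dots,a_n)$ such that*

$$\|x-x^*\|_{x^*}\le U-1,\qquad|\bar a-y|_y\le U-1,\qquad EU^3\le64e^6.$$

*Proof.* Put $D_1=D(x,y)$, $D_2=D(x,\bar a)$, $\Gamma_i=2e^{2D_i/k}$, and $U=\Gamma_1\Gamma_2$. The number $B$ of Lemma 2.5 is $D_1/k$ for $x'=x^*$, and $D_2/k$ for $x'=\xi(\bar a)$. That lemma gives the first inequality. Passing through $\nabla L(x)$, it also gives

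$$|\bar a-y|_y=\|\nabla L(\xi(\bar a))-\nabla L(x^*)\|^*_{x^*}\le\Gamma_1(\Gamma_2-1)+(\Gamma_1-1)=U-1.$$

By (5) and independence, $Ee^{D_1/2}\,EM_y^{-1/2}\le\sqrt\pi$. Since $EM_y=n+1$, Jensen's inequality yields

$$Ee^{D_1/2}\le\sqrt{\pi(n+1)}.$$

By (1) and (4), the conditional density of $x$ given the slopes is proportional to $e^{-(n+1)D(x,\bar a)}$. Convexity gives $D(\frac12(x+\xi(\bar a)),\bar a)\le\frac12D(x,\bar a)$, and hence

$$\int e^{-(n+1)D(x,\bar a)/2}\,dx\le2^n\int e^{-(n+1)D(x,\bar a)}\,dx.$$

So $Ee^{(n+1)D_2/2}\le2^n$, and therefore $Ee^{D_2/2}\le2$.

By the Cauchy–Schwarz inequality, $Ee^{(D_1+D_2)/4}\le(4\pi(n+1))^{1/4}$. As $k\ge24$ and $k\ge\log(4\pi(n+1))$, Jensen's inequality gives

$$EU^3=64\,Ee^{6(D_1+D_2)/k}\le64\,(4\pi(n+1))^{6/k}\le64e^6.\qquad■$$

We can now estimate the multipliers. The idea is to move the simplex of active slopes so that its centroid approaches $y$. Shrinking the simplex at the same time lets log-concavity control the loss of probability.

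**THEOREM 4.4.** *For every $y\in\mathbb R^n$ and $\delta>0$, the multipliers of (3) satisfy*

$$P\{\min_i\lambda_i<\delta\}=O\big(n^2(n+k)\,\delta\big).$$

*Proof.* We may assume that $\theta=(n+1)\delta<1$. Outside the null set where $\bar a=y$, put

$$r=|\bar a-y|_y,\qquad\rho=\frac1{1+2\theta r},\qquad y'=y-\frac{\bar a-y}{2r}.$$

Consider the map which fixes $x$ and replaces each slope $a_i$ by

$$a_i'=y+\rho\,\big(a_i-y-\theta(\bar a-y)\big)=\rho a_i+(1-\rho)y'.$$

The barycentric coordinates of $y$ in the new simplex are $(1-\theta)\lambda_i+\theta/(n+1)$. Thus the set in (4) is mapped into its subset $\{\min\lambda_i\ge\delta\}$.

Use the linear coordinates $\bar a-y,\ a_1-\bar a,\dots,a_n-\bar a$. The first undergoes the radial map $r\mapsto(1-\theta)r/(1+2\theta r)$. This map is injective and has Jacobian $(1-\theta)^n\rho^{n+1}$. Each of the other $n$ vectors is multiplied by $\rho$, which depends only on the first. So the whole map is injective, with Jacobian $(1-\theta)^n\rho^{n^2+n+1}$. It also multiplies $|\Delta|$ by $\rho^n$. A change of variables in (4) gives

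$$P\{\min\lambda_i\ge\delta\}\ge E\left[(1-\theta)^n\rho^{(n+1)^2}\prod_{i=0}^n\frac{p_x(a_i')}{p_x(a_i)}\right].\tag{6}$$

Let $x'=\xi(y')$. The density $p_{x'}$ has mean $y'$, so $p_{x'}(y')\ge e^{-n}p_{x'}(a_i)$. By log-concavity and (1),

$$\log\frac{p_x(a_i')}{p_x(a_i)}\ge(1-\rho)\log\frac{p_x(y')}{p_x(a_i)}\ge-(1-\rho)\big[n+(y'-a_i)\cdot(x-x')\big].\tag{7}$$

Since $|y'-y|_y=\frac12$, Lemma 2.5(iii) gives $\|x'-x^*\|_{x^*}\le1$. By Lemma 4.3,

$$|(y'-\bar a)\cdot(x-x')|\le k\,(r+\tfrac12)\,(\|x-x^*\|_{x^*}+1)\le kU^2.$$

Sum (7) over $i$, and use $1-\rho\le-\log\rho\le2\theta U$. The expression inside the expectation in (6) is then at least

$$(1-\theta)^n\exp\big(-2\theta U(n+1)(2n+1+kU^2)\big)\ge1-n\theta-2\theta(n+1)(2n+1+k)U^3.$$

The bound on $EU^3$ finishes the proof. ■

## 5. THE NUMBER OF PIVOTS

Let $I=[\tau',\tau'']\subset[0,\infty)$ be an interval of length $|I|>0$, and let $\gamma\ge0$. Denote by $N(I,\gamma)$ the number of pairs formed by an edge traversed at a parameter in $I$ and an end $(x,z)$ of that edge with $c\cdot x>v+\gamma$.

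**LEMMA 5.1.** $\ \big(EN(I,\gamma)\big)^2=O\big(n^3(n+k)\,|I|\;E(\eta(\tau')-\gamma)_+\big).$

*Proof.* Let $\chi_i$ be the indicator that $\operatorname{conv}\{a_j:j\ne i\}$ meets the segment $\{\tau c:\tau\in I\}$. Let $\omega$ be the indicator of $c\cdot x>v+\gamma$. Consider the measure

$$d\mu=\chi_0\prod_{i=0}^np_x(a_i)\,dx\,da_0\cdots da_n.$$

A pair counted by $N(I,\gamma)$ is specified by an extreme point and the slope $a_0$ which is dropped along the edge. It corresponds to $n!$ orderings. By Lemma 4.1(i),

$$EN(I,\gamma)=\int\omega\,|\Delta|\,d\mu.\tag{8}$$

Neither $\chi_0$ nor $\Delta_c$ depends on $a_0$. Since $c\cdot x$ decreases along the path, Lemma 4.1(ii) gives

$$\int\omega\,|\Delta_c|\,d\mu\le n\,E(\eta(\tau')-\gamma)_+.\tag{9}$$

Next, let $\lambda_i(\tau)$ be the barycentric coordinates of $\tau c$ with respect to $a_0,\dots,a_n$. They are affine in $\tau$, and $|\lambda_0'|=|\Delta_c|/|\Delta|$ by Cramer's rule. Let $\ell_\delta$ be the length of the set

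$$\{\tau\in I:0\le\min_i\lambda_i(\tau)<\delta\}.$$

For almost all slopes, $\chi_i=1$ implies that $\lambda_i$ has a simple zero in the interior of $I$ at which all the other coordinates are positive. These zeros are distinct for distinct $i$. Hence

$$\liminf_{\delta\to0}\frac{\ell_\delta}\delta\ge\sum_{i=0}^n\frac{\chi_i}{|\lambda_i'|}.$$

Integrate against $(n+1)^{-1}|\Delta|\prod_ip_x(a_i)\,dx\,da_0\cdots da_n$. By symmetry, the $n+1$ terms on the right have the same integral. Fatou's lemma, Tonelli's theorem, (4), and Theorem 4.4 give

$$\int\frac{\Delta^2}{|\Delta_c|}\,d\mu\le\liminf_{\delta\to0}\frac1\delta\int_IP\{\min_i\lambda_i<\delta\text{ for }y=\tau c\}\,d\tau=O\big(n^2(n+k)|I|\big).\tag{10}$$

By the Cauchy–Schwarz inequality, the square of (8) is at most the product of the left sides of (9) and (10). ■

Let $N_\varepsilon$ be the number of pivots made by the parametric rule until it reaches an extreme point with $c\cdot x\le v+\varepsilon w$.

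**THEOREM 5.2.** *Let $F\subset\mathbb R^n$ be a compact convex set with nonempty interior and a conic representation of order $\nu$. Let $\hat\sigma$ be given by Construction 3.1, with $k\ge24+\log n$, and fix $c\ne0$. Almost surely, the parametric rule generates extreme points $(x,z)$ with $x\in\operatorname{int}F$ whose values $c\cdot x$ decrease strictly to $v$. For $0<\varepsilon<1$,*

$$EN_\varepsilon=O\Big(\sqrt{n^3(n+k)k\nu}\;\log\frac2\varepsilon\Big).$$

*For $k=24+\lceil\log n\rceil$, this is $O\big(n^2\sqrt{\nu\log2n}\,\log(2/\varepsilon)\big)$.*

*Proof.* Feasibility and strict decrease were shown in Section 3. Lemma 4.2 then gives convergence to $v$.

Put $\tau_j=2^jk\nu/w$ for $j\ge0$. Each pivot counted by $N_\varepsilon$ starts at a point with error greater than $\varepsilon w$. Therefore

$$N_\varepsilon\le N([0,\tau_0],\varepsilon w)+\sum_{j\ge0}N([\tau_j,2\tau_j],\varepsilon w).$$

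For the first interval, $\tau_0\,\eta(0)\le k\nu$. For the others, Lemma 4.2 and the inequality $(\eta-\gamma)_+\le\min\{\eta,\eta^2/(4\gamma)\}$ give

$$\tau_j\,E(\eta(\tau_j)-\varepsilon w)_+\le k\nu\min\Big\{2,\frac1{2^j\varepsilon}\Big\}.$$

The square roots of these minima have sum $O(\log(2/\varepsilon))$. Lemma 5.1 now proves the bound. ■

Example 2.2 yields a bound that depends only on the dimension and the accuracy.

**COROLLARY 5.3.** *Let $\sigma$ be any LSIS in $\mathbb R^n$ whose solution set is bounded and has interior points. There is a random nondegenerate p-system in $\mathbb R^{n+1}$ whose solution set projects onto $\operatorname{int}F(\sigma)$, and on which, for every fixed $c\neq0$ and $0<\varepsilon<1$,*

$$EN_\varepsilon=O\big(n^{5/2}\sqrt{\log2n}\,\log(2/\varepsilon)\big).$$

The starting point is the lowest point of $Q$, which is the same for all objectives. It can itself be found by pivoting, with the dimension-by-dimension scheme of Borgwardt [5].

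**COROLLARY 5.4.** *Suppose that $0\in\operatorname{int}F$ and $F\subset-RF$, where $R\ge1$, and take $k=24+\lceil\log n\rceil$. Starting from $(0,f(0))$, the lowest point of $Q$ is reached in $O(n^3\sqrt{\nu\log2n}\,\log2R)$ expected pivots on coordinate sections of $Q$.*

*Proof.* Let $Q_j=Q\cap\{x_{j+1}=\dots=x_n=0\}$, and let $q_j$ be its lowest point. Thus $q_0=(0,f(0))$. For $j\ge1$, the set $Q_j$ results from Construction 3.1 applied to the corresponding section of $F$, with the same $C$ and $k$.

The least value of $z$ on $Q_j$ for given $x_j$ is a convex function of $x_j$, finite near 0. Taking a subgradient at 0, we see that $q_{j-1}$ minimizes $\tau c\cdot x+z$ on $Q_j$, for some $\tau\ge0$ and one of the two objectives $c\cdot x=\pm x_j$. Exactly $j$ inequalities are active at $q_{j-1}$. Hence this point lies inside an edge of the corresponding parametric path. Decreasing $\tau$ to 0 retraces the path to $q_j$.

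On the section of $F$ we have $w\le(1+R)|v|$. In the forward direction, each edge used starts at a point with $c\cdot x>0\ge v+w/(1+R)$. Apply Theorem 5.2 with $\varepsilon=1/(1+R)$, and sum over both signs and all $j$. ■

**REMARK 5.5.** The infinite system $\hat\sigma$ need not be stored. Suppose that we can evaluate $L$ and sample from the density $e^{-u\cdot s(x)-L(x)}$ on $C$. The inequalities violated at $(x,z)$ are Poisson in number, with mean $M(x,z)$. Each consists of $k$ independent samples from this density and an independent exponential violation of mean 1. To *inspect* a point, draw these inequalities, discard those violated at a previously inspected point, and store the rest. A Poisson process is independent on disjoint regions, so this reproduces the law of $\hat\sigma$.

For the ratio test from an extreme point $q$, inspect the points on the outgoing half-line where $M$ equals $2M(q),4M(q),\dots$. They exist by Lemma 2.4(i). Stop at the first infeasible one. Only the finitely many inequalities violated there can block the edge.

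Let $q'$ be the other end of the edge. Since $M$ is convex, the inspected values of $M$ have sum at most $4(M(q)+M(q'))$. In Lemma 4.1(i), an additional factor $M$ multiplies the integral by $n+1$. Thus, on a fixed parameter interval, the expected number of inequalities drawn is at most $8(n+1)$ times the expected number of pivots.

Both required operations are explicit in Example 2.3. For a linear matrix inequality of size $m$, one has $L(x)=\text{const}-\frac{m+1}2\log\det s(x)$, and the samples are Wishart matrices. With exact real computation and sampling, we obtain a primal simplex method for bounded, strictly feasible semidefinite programs. From the lowest point it takes $O(n^2m\sqrt{\log2n}\,\log(2/\varepsilon))$ expected pivots.

The next example shows that no other nondegenerate lifting can improve the dependence on $\varepsilon$.

**EXAMPLE 5.6.** Let $F$ be the unit ball in $\mathbb R^n$, $n\ge2$. Take any p-system in $\mathbb R^d$, $d\ge n$, whose solution set projects into $F$ and has at most $d$ edges at each extreme point. Choose a starting extreme point. Both choices may be random, but they must not depend on $c$. For $0<\varepsilon<\frac14$ put

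$$J=\left\lfloor\frac{(n-1)\log(1/(4\varepsilon))}{2\log d}\right\rfloor.$$

At most $d^J$ extreme points can be reached in fewer than $J$ pivots. A point $x\in F$ has relative error at most $\varepsilon$ for a unit vector $c$ only if $c\cdot x\le-1+2\varepsilon$. These vectors $c$ lie in a spherical cap whose base has radius at most $2\sqrt\varepsilon$. Comparison with the hemisphere on the same base bounds the normalized area of this cap by $\frac12(4\varepsilon)^{(n-1)/2}\le\frac12d^{-J}$.

So at least half of the objectives require $J$ or more pivots. By averaging, every pivot rule needs at least $J/2$ expected pivots for some fixed $c$. For $d=n+1$ and small $\varepsilon$, this has order $(n/\log n)\log(1/\varepsilon)$.

**REMARK 5.7.** A bounded solution set without interior points can be treated in its affine hull. An unbounded one can be intersected with a box containing an optimal solution, if there is one.

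The expectation in Theorem 5.2 is taken for each fixed objective. We do not assert that a single realization is fast for all objectives at once. The paths lie on $Q$, so they give no bound on edge paths of $F$ itself. Finally, Corollary 5.3 is not a bound on running time. In Example 2.2 the function $L$ is the universal barrier up to a constant, and even deciding membership in $C$ is an optimization problem over $F$.

Up to logarithmic factors in $n$, the best worst-case expected number of pivots per digit of accuracy, over nondegenerate liftings with one additional variable chosen independently of the objective, thus lies between $n$ and $n^{5/2}$. Its exact order remains open.
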